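\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}[section]
\newtheorem{myprop}{Proposition}
\newtheorem{myremark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}{\operatorname{av}}

\begin{document}
\title{Graphon Filters on Heavy-Tailed Graphs:\\ The Exact Range of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

A graphon filter predicts the output of a graph filter from a model of the graph alone. Morency and Leus showed that this prediction becomes exact on dense random graphs drawn from a bounded graphon. We determine when it does so on sparse graphs with heavy-tailed degrees, allowing every nonnegative kernel whose integral operator is bounded. There are three contributions. First, we prove that a polynomial filter of order $K$ converges for all kernels acting boundedly on $L^p$ and all signals in $L^q$, $p,q\ge2$, if and only if the average degree diverges and is at least of order $N^\theta$. Here $N$ is the number of nodes and $\theta=\theta(K,p,q)$ is explicit. Second, we find the worst-case error up to constant factors at every density. For degree-corrected models we also find the leading term of the error, which has a stable limit law on power-law graphs at the threshold. Third, we show that the threshold disappears if the frequency response is bounded, or if the nodes of largest degree are disconnected before filtering.

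\section{Introduction}
\label{sec:intro}

The basic filter of graph signal processing is a polynomial $h$ in a shift operator $\bS$. If the graph is too large to examine, one may design $h$ for a random graph model and then run it on the graph. Morency and Leus \cite{ML} justified this for graphs drawn from a graphon $\W:[0,1]^2\to[0,1]$. Their Theorem~3 states that the output of $h(\bS)$, with $\bS$ the scaled adjacency matrix, converges in $L^2[0,1]$ to the output of $h(T)$, where $T$ is the integral operator of $\W$.

Part of the motivation in \cite{ML} is that real networks have heavy-tailed degrees. A bounded graphon, however, produces no node whose degree is of larger order than the average. Such nodes, called hubs, require a sparse graph and an unbounded kernel \cite{BCCZ}. In this paper we ask for which kernels, signals and densities the convergence theorem remains true. We find that it can fail even when the kernel has rank one, the signal is constant and the average degree grows like a power of $N$.

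Our first contribution is the exact condition. Let $d$ be the scale of the average degree, with $d=o(N)$, let $2\le p,q\le\infty$, and let $h$ have degree $K\ge1$. Put
\begin{align}
\theta=\max\Big\{\frac{K/p+2/q-1}{K},\ \frac{(K+1)/p-1}{K-1}\Big\},
\label{eq:theta}
\end{align}
omitting the second entry if $K=1$. Theorem~\ref{th:main} shows that the graph filter converges to the graphon filter for every kernel with $T$ bounded on $L^p$ and every signal in $L^q$ if and only if
\begin{align}
d\to\infty\qquad\text{and}\qquad\liminf_{N\to\infty}d\,N^{-\theta}>0.
\label{eq:cond}
\end{align}
No continuity of the kernel or compactness of $T$ is needed. The theorem of \cite{ML} corresponds to $p=\infty$ and $d=N$, and our sufficiency proof covers that case as well. The second contribution is the size of the error, both in the worst case (Theorem~\ref{th:rate}) and for an individual degree-corrected model (Theorem~\ref{th:defect}). The third consists of two ways to obtain convergence from $d\to\infty$ alone (Theorems~\ref{th:bounded} and~\ref{th:trim}).

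Earlier extensions of the convergence theorem go in other directions. Ruiz, Chamon and Ribeiro \cite{RCR1,RCR2} treat Lipschitz responses on bounded graphons. Maskey, Levie and Kutyniok \cite{MLK} treat continuous responses. They also allow unbounded operators, under a convergence hypothesis on band-limited subspaces. The closest sampling result is that of Keriven, Bietti and Vaiter \cite{KBV}, who obtain the rate $d^{-1/2}$ for a degree-normalized shift when $d\gtrsim\log N$ and the kernel is bounded and piecewise Lipschitz; see \cite{KV} for a recent account. The sparse frameworks of \cite{JJT} and \cite{AGL} assume a bounded kernel and a bounded degree function, respectively. Unbounded kernels do appear in continuum limits of differential equations on graphs \cite{KVM,Med}. We know of no earlier necessary and sufficient condition for the convergence of polynomial filters in the presence of hubs.

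The obstacle comes from a known phenomenon: a hub creates eigenvalues of the order of the square root of its degree \cite{CLV}. The related dominance of hubs in counts of closed walks is studied in \cite{MOW}. In our setting $\|\bS\|$ can diverge whenever $d\ll N^{1/p}$, so arguments based on convergence in operator norm stop there. But $\theta<1/p$ when $p,q>2$. To reach \eqref{eq:cond} we estimate how much of the signal lies on the spurious frequencies.

Sections \ref{sec:walks}--\ref{sec:ops} introduce walks, the random graph model and graphon filters. Section~\ref{sec:env} develops two analytic tools. Section~\ref{sec:conv} proves the convergence theorem and its converse. Section~\ref{sec:size} measures the error, and Section~\ref{sec:design} addresses filtering below the threshold.

Vectors and matrices are written in bold, and kernels and trees in calligraphic letters. The letters $C$ and $\eta$ denote large and small positive constants, which may change from line to line and never depend on $N$ or $d$. Unmarked integrals are over $[0,1]$. We write $o_P(X_N)$ for a term whose ratio to $X_N$ tends to zero in probability.

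\section{Networks, Walks, and Shift Operators}
\label{sec:walks}

Let $\mathbf A=(A_{ij})$ be the adjacency matrix of a simple graph on $N$ nodes. For a scale $1\le d\le N$, the shift operator is $\bS=\mathbf A/d$. We use the inner product $\langle\bx,\bx'\rangle_N=\frac1N\sum_ix_ix_i'$ and its norm $\|\cdot\|_N$. The graph filter $h(\bS)$ is obtained by applying the response $h$ to the eigenvalues of $\bS$. It has order $K$ if $h$ is a real polynomial of degree $K$.

Powers of the shift are sums over walks:
\begin{align}
\langle\bx,\bS^j\bx'\rangle_N=\frac1{Nd^j}\sum_{i_0,\dots,i_j}x_{i_0}x'_{i_j}\,A_{i_0i_1}\cdots A_{i_{j-1}i_j}.
\label{eq:walk}
\end{align}
We classify the walks as in the moment method for random matrices \cite{FK}. The \emph{shape} of a walk records which of $i_0,\dots,i_j$ coincide, so the number of shapes depends only on $j$. A step is \emph{new} if it reaches a node for the first time, and \emph{old} otherwise. A walk with no old step is \emph{self-avoiding}. The new steps form a tree on the visited nodes. A leaf of this tree is \emph{free} if it is neither $i_0$ nor $i_j$.

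\begin{myprop}
\label{pr:leaves}
If a walk of length $2k$ has $s$ old steps and $l$ free leaves, then $l\le s$ and $l\le k$. If $l=k$, then $s=k$ and the tree is a star with center $i_0=i_{2k}$.
\end{myprop}

\begin{proof}
A free leaf is first entered by a new step, which supplies its only tree edge. The next step exists and must be old. Hence $l\le s$ and $l\le2k-s$, so $l\le k$. If $l=k$, then $s=k$ and all $k$ nodes other than $i_0$ are free leaves. Every new step therefore starts at $i_0$, and $i_{2k}=i_0$.
\end{proof}

\section{Random Graph Models and Unbounded Graphons}
\label{sec:model}

\subsection{Sparse Kernel-Based Models}

A \emph{kernel} is a symmetric measurable function $\W:[0,1]^2\to[0,\infty)$. Its degree function is $D(z)=\int\W(z,z')\,\dd z'$. Put $\W_N=\min(\W,N/d)$. Draw independent uniform labels $\mu_1,\dots,\mu_N\in[0,1]$ and, given these, join the pairs $i<j$ independently with probabilities
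\begin{align*}
\frac dN\,\W_N(\mu_i,\mu_j).
\end{align*}
The model of \cite{ML} is the case $\W\le1$, $d=N$. In every limit statement $\W$ is fixed, $d=d_N$, and we assume that
\begin{align}
\W_N\to\W\quad\text{almost everywhere}.
\label{eq:standing}
\end{align}
This is automatic if $d=o(N)$ or if $\W\le1$.

\subsection{Graph Sequences and Their Limits}

The graphs themselves converge under very weak conditions.

\begin{theorem}[{\cite[Theorem 2.14]{BCCZ}}]
\label{th:bccz}
If $\W$ is integrable, $d\to\infty$ and $d=o(N)$, then $N/d$ times the empirical graphon of the random graph converges almost surely to $\W$ in the cut metric.
\end{theorem}

We quote this for comparison only. Theorem~\ref{th:main} will show that its hypotheses do not suffice for the convergence of filters.

\section{Integral Operators and Graphon Filters}
\label{sec:ops}

Write $Tg(z)=\int\W(z,z')g(z')\,\dd z'$. The operators of $\W_N$ and of another kernel $\V$ are denoted by $T_N$ and $T_\V$.

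\begin{defn}
For $2\le p\le\infty$, $\KK_p$ is the class of kernels for which $T$ is bounded on $L^p[0,1]$.
\end{defn}

By symmetry and the Riesz--Thorin theorem,
\begin{align}
\|T\|_{r\to r}\le\|T\|_{p\to p},\qquad 2\le r\le p.
\label{eq:interp}
\end{align}
Thus $\KK_2$ is the largest of these classes. For $\W\in\KK_2$ the operator $T$ is self-adjoint, and the graphon filter $h(T)$ is defined by the spectral theorem. H\"older's inequality gives $\|T\|_{p\to p}\le\|\W\|_{L^p}$, so $\KK_p$ contains all nonnegative $L^p$ graphons. The class $\KK_\infty$ consists of the kernels with bounded degree function.

A function $g$ is sampled at the nodes by $Rg=(g(\mu_i))_{i\le N}$, so that $\E\|Rg\|_N^2=\|g\|_2^2$. Given a real signal $f\in L^2$, we set $\bx=Rf$ and study the error
\begin{align}
e_N=\|h(\bS)\bx-R\,h(T)f\|_N.
\label{eq:error}
\end{align}
When $\W\in\KK_p$ and $f\in L^q$ with $2\le p,q\le\infty$, we abbreviate
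\begin{align*}
a=1/p,\qquad b=1/q,\qquad c=\max(a,b)\le1/2.
\end{align*}

\section{Envelope Methods for Tree Integrals}
\label{sec:env}

Taking expectations in \eqref{eq:walk} leads to integrals of $\W$ over trees. We reduce these to integrals in one variable. The first step is to find a single integrable function that controls both the kernel and the signal. We use the iteration of Rubio de Francia \cite{RdF}.

\begin{myprop}
\label{pr:env}
Let $\|T\|_{p\to p}\le M$ and $\|f\|_q\le M$, where $M\ge1$. There is a function $\tau\ge1$ such that, with $C=C(p,q,M)$,
\begin{align*}
\int\tau\le C,\qquad|f|\le C\tau^b,\qquad T\tau^a\le C\tau^a,\qquad T\tau^c\le C\tau^c
\end{align*}
almost everywhere.
\end{myprop}

\begin{proof}
If $a=0$ the third inequality reads $D\le C$, which holds. If $c=0$ we may therefore take $\tau=1$. Otherwise let $J$ be the set of nonzero elements of $\{a,c\}$, and let $\gamma=\min J$. For $u\ge0$ define
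\begin{align*}
\Phi u=\sum_{r\in J}\big(Tu^{r/\gamma}\big)^{\gamma/r}.
\end{align*}
This map is positively homogeneous. It is countably subadditive by Minkowski's inequality, since $r/\gamma\ge1$. Each $1/r$ lies in $[2,p]$, so \eqref{eq:interp} gives $\|\Phi u\|_{1/\gamma}\le2M\|u\|_{1/\gamma}$.

Let $u_0=(1+|f|^q)^\gamma$, or $u_0=1$ if $q=\infty$, and put $u=\sum_{k\ge0}(4M)^{-k}\Phi^ku_0$. Then $u\ge u_0$, $\|u\|_{1/\gamma}\le2\|u_0\|_{1/\gamma}$ and $\Phi u\le4Mu$. The function $\tau=u^{1/\gamma}$ has the stated properties.
\end{proof}

The second step is a weighted relative of Sidorenko's inequality \cite{Sid}, by which stars have the largest density among trees of a given size. Let $B$ be a finite measure space, $\V\ge0$ a symmetric kernel on $B$, and $\tau$ a real function on $B$. Call $g\ge0$ a \emph{weight} if it is a nondecreasing function of $\tau$ and $T_\V g\le C_0g$.

\begin{myprop}
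\label{pr:tree}
Let $\F$ be a tree with $m\ge1$ edges. Place weights $g_1,\dots,g_r$ at nodes $v_1,\dots,v_r$, not necessarily distinct, so that each leaf carries at least one. Then
\begin{align*}
\int_{B^{m+1}}\prod_{vv'\in\F}\V(z_v,z_{v'})\prod_{j=1}^rg_j(z_{v_j})\,\dd\mathbf z\le(m+1)\,C_0^m\int_Bg_1\cdots g_r.
\end{align*}
\end{myprop}

\begin{proof}
Fix a node $o$ and consider the region where $\tau(z_v)\le\tau(z_o)$ for all $v$. Choose a leaf $v\ne o$. Moving all but one of its weights to $o$ can only increase the integrand. Now drop the constraint on $z_v$ and integrate over $z_v$. At the cost of a factor $C_0$, this deletes $v$ and moves its remaining weight to its neighbor. Every leaf of the smaller tree, except possibly $o$, again carries a weight. After $m$ such steps all weights are at $o$. Summing over the $m+1$ choices of $o$ completes the proof.
\end{proof}

\section{Empirical Filters and the Graphon Limit}
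\label{sec:conv}

For $t>\|T\|_{2\to2}$, let $\bPi_t$ be the spectral projection of $\bS$ onto the frequencies $|\lambda|>t$. We connect the graphon filter to the graph filter along the chain
\begin{align*}
h(T)f\ \overset{\phi}{\longleftrightarrow}\ R\,h(T)f\ \overset{1}{\longrightarrow}\ h(\bS)(\mathbf I-\bPi_t)\bx\ \overset{2}{\longrightarrow}\ h(\bS)\bx.
\end{align*}
The link $\phi$ identifies vectors with step functions. Arrow~1 has a vanishing error as soon as $d\to\infty$. Arrow~2 restores the frequencies created by the hubs, and it is responsible for the threshold.

\subsection{From Vectors to Functions}

As in \cite{ML}, order the nodes by their labels. Let $\phi(\mathbf y)$ be the step function whose value on $[\frac{i-1}N,\frac iN)$ is the entry of $\mathbf y$ at the $i$-th node in this order. Then $\|\phi(\mathbf y)\|_2=\|\mathbf y\|_N$.

For $g\in L^2$ we have $\|\phi(Rg)-g\|_2\to0$ in probability. For continuous $g$ this follows from the Glivenko--Cantelli theorem. The general case follows by density, since $\E\|\phi(Rg)-\phi(Rg_0)\|_2^2=\|g-g_0\|_2^2$. Consequently
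\begin{align}
\|\phi(h(\bS)\bx)-h(T)f\|_2=e_N+o_P(1).
\label{eq:lift}
\end{align}

\subsection{Arrow 1: Bounded Responses}

Here we need less than boundedness of $T$. Assume that $D<\infty$ almost everywhere and that $T$ is essentially self-adjoint on $\mathcal D=\{g\in L^2:T|g|\in L^2\}$. This holds for every $\W\in\KK_2$. Let $\nu$ be the spectral measure of $f$ for the closure of $T$. The following argument adapts the classical theory of strong resolvent convergence \cite[Section VIII.7]{RS} to random sampling.

\begin{theorem}
\label{th:bounded}
Under these assumptions, let $d\to\infty$ and let $h$ be a bounded Borel function which is continuous $\nu$-almost everywhere. Then $\E e_N^2\to0$.
\end{theorem}

\begin{proof}
We allow complex values in this proof. The functions $g\in\mathcal D$ with $\int D|g|^2<\infty$ form a core for $T$, because $g1_{\{D\le L\}}\to g$ in the graph norm as $L\to\infty$, by dominated convergence. Take $g$ in this core. Given $\mu_i=z$, the entry $[\bS Rg]_i$ is a sum of $N-1$ independent terms. Its mean is $\frac{N-1}NT_Ng(z)$ and its variance is at most $T|g|^2(z)/d$. Hence
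\begin{align*}
\E\|\bS Rg-RTg\|_N^2\le\frac1d\int D|g|^2+\Big\|\frac{N-1}NT_Ng-Tg\Big\|_2^2\to0,
\end{align*}
again by dominated convergence.

Let $\mathcal A$ be the set of $h\in C_0(\mathbb R)$ such that $\E e_N^2\to0$ for every $f\in L^2$. We always have $\E e_N^2\le4\|h\|_\infty^2\|f\|_2^2$. Thus $\mathcal A$ is uniformly closed, and it suffices to test a dense set of signals. For $\zeta=\pm\mathrm i$ the signals $f=(T-\zeta)g$, with $g$ in the core, are dense, and
\begin{align*}
(\bS-\zeta)^{-1}Rf-Rg=(\bS-\zeta)^{-1}(RTg-\bS Rg).
\end{align*}
So $(\lambda\pm\mathrm i)^{-1}\in\mathcal A$. The identity
\begin{align*}
(h_1h_2)(\bS)R-R(h_1h_2)(T)=h_1(\bS)\big[h_2(\bS)R-Rh_2(T)\big]+\big[h_1(\bS)R-Rh_1(T)\big]h_2(T)
\end{align*}
shows that $\mathcal A$ is an algebra. By the Stone--Weierstrass theorem, $\mathcal A=C_0(\mathbb R)$.

It follows that the expected spectral measure of $\bx$ for $\bS$ converges vaguely to $\nu$. Both have mass $\|f\|_2^2$, so the convergence is weak. For $h$ as in the statement and $h_0\in C_0(\mathbb R)$, we get $\E\|(h-h_0)(\bS)\bx\|_N^2\to\int|h-h_0|^2\dd\nu$. Therefore $\limsup\E e_N^2\le4\int|h-h_0|^2\dd\nu$, which can be made arbitrarily small.
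\end{proof}

For unbounded responses, this reduces the problem to the single number
\begin{align*}
X_N=\|\bS^K\bx\|_N^2-\|T^Kf\|_2^2.
\end{align*}

\begin{myprop}
\label{pr:reduce}
Let $\W\in\KK_2$, $f\in L^2$ and $d\to\infty$. If $X_N\to0$ in probability, then $e_N\to0$ in probability for every continuous $h$ with $|h(\lambda)|\le C(1+|\lambda|^K)$. If $h$ is a polynomial of degree $K$ with leading coefficient $h_K$, then
\begin{align}
e_N^2=h_K^2X_N+o_P(1+|X_N|).
\label{eq:reduce}
\end{align}
\end{myprop}

\begin{proof}
Fix $t>\|T\|_{2\to2}$. Apply Theorem~\ref{th:bounded} to $h1_{[-t,t]}$ and to $\lambda^K1_{[-t,t]}$, and the law of large numbers to $\|RT^Kf\|_N^2$. This gives
\begin{align*}
e_N=\|h(\bS)\bPi_t\bx\|_N+o_P(1),\qquad X_N=\|\bS^K\bPi_t\bx\|_N^2+o_P(1),
\end{align*}
and the first claim follows. For the second, given $\epsilon>0$, take $t$ so large that $|h(\lambda)^2-h_K^2\lambda^{2K}|\le\epsilon\lambda^{2K}$ for $|\lambda|>t$.
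\end{proof}

\subsection{Arrow 2: Powers of the Shift}

Let $\W\in\KK_p$ and $f\in L^q$, and take $\tau$ from Proposition~\ref{pr:env}. For a level $L\ge N$ put
\begin{align*}
B=\{\tau\le L\},\qquad\V=\W_N1_{B\times B},\qquad\omega=\min(\tau^a,N/d)\ge1.
\end{align*}
Both $\tau^c$ and $\omega$ are weights for $\V$. For $\omega$ this holds because $T_\V\omega\le C\tau^a$ and $T_\V\omega\le(N/d)\int\tau^a$. Let $\Omega$ be the event that all labels lie in $B$, and set
\begin{align}
G=\frac1d+\int_B\Big[\tau^{2b}\sum_{l=1}^K\Big(\frac\omega d\Big)^l+\tau^{2a}\sum_{l=1}^{K-1}\Big(\frac\omega d\Big)^l\Big].
\label{eq:G}
\end{align}

\begin{myprop}
\label{pr:moment}
For $1\le k\le K$, with $C=C(K,p,q,M)$,
\begin{align}
\E\big[1_\Omega\|\bS^k\bx-RT^kf\|_N^2\big]\le CG+2\|1_BT^kf-T_\V^kf\|_2^2.
\label{eq:moment}
\end{align}
\end{myprop}

\begin{proof}
Delete the edges at nodes whose labels are outside $B$. The resulting graph is drawn from $\V$, and its shift $\bS_\V$ equals $\bS$ on $\Omega$. With $g=T_\V^kf$, it suffices to bound
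\begin{align}
\E\|\bS_\V^k\bx-Rg\|_N^2=\E\langle\bx,\bS_\V^{2k}\bx\rangle_N-2\E\langle\bx,\bS_\V^kRg\rangle_N+\|g\|_2^2
\label{eq:expand}
\end{align}
by $CG$. Expand both inner products by \eqref{eq:walk}. In each, the self-avoiding walks have expectation $(1-O(1/N))\|g\|_2^2$. Together with the last term they contribute $O(1/N)$, which is at most $C/d$.

Now fix a shape of length $2k$ with $s\ge1$ old steps, tree $\F$ and $l$ free leaves. There are at most $N^{2k-s+1}$ ways to choose its nodes. Bound the adjacency entries of the old steps by $1$. The new steps use distinct edges, so the expected absolute contribution of the shape is at most
\begin{align}
d^{-s}\int|f(z_{i_0})f(z_{i_{2k}})|\prod_{vv'\in\F}\V(z_v,z_{v'})\,\dd\mathbf z.
\label{eq:shape}
\end{align}
If $l\le k-1$, place the weight $\tau^c$ at each end of the walk and the weight $\omega$ at each free leaf. Proposition~\ref{pr:tree} bounds \eqref{eq:shape} by $Cd^{-s}\int_B\tau^{2c}\omega^l$. This is at most $CG$, since $s\ge\max(1,l)$ by Proposition~\ref{pr:leaves} and $\tau^{2c}\le\tau^{2a}+\tau^{2b}$. If $l=k$, Proposition~\ref{pr:leaves} shows that \eqref{eq:shape} equals $d^{-k}\int_Bf^2(T_\V1)^k$. As $T_\V1\le C\omega$, this too is at most $CG$.

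Finally, take a shape of length $k$ with $s\ge1$ in the second inner product. Use $|g|\le T_\V^k|f|$ and write out the $k$ integrations. The resulting bound is \eqref{eq:shape} for the shape obtained by appending $k$ new steps, which we have already treated.
\end{proof}

To apply this estimate, define
\begin{align*}
Q_N=\max\big\{N^{2b-1}(N^a/d)^K,\ N^{2a-1}(N^a/d)^{K-1}\big\}.
\end{align*}
Condition \eqref{eq:cond} says exactly that $d\to\infty$ and $Q_N$ is bounded.

\begin{myprop}
\label{pr:suff}
Under \eqref{eq:cond}, $e_N\to0$ in probability for all $\W\in\KK_p$, all $f\in L^q$ and all continuous $h$ with $|h(\lambda)|\le C(1+|\lambda|^K)$.
\end{myprop}

\begin{proof}
Take $L=N$. Then $\Prob(\Omega^c)\le N\,|\{\tau>N\}|\le\int_{\tau>N}\tau\to0$. By \eqref{eq:standing}, $\V\to\W$ almost everywhere, and $\V\le\W$. So the last term of \eqref{eq:moment} tends to zero by dominated convergence.

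On $B$ we have $1\le\tau\le N$. Hence both $\tau^{2b}(\tau^a/d)^K$ and $\tau^{2a}(\tau^a/d)^{K-1}$ are at most $\max(1,Q_N)\,\tau$. Also $\tau^{2a},\tau^{2b}\le\tau$, and an intermediate power of $\tau^a/d$ is at most the sum of the two extreme ones. The integrand of \eqref{eq:G} is therefore at most $C\tau$. It tends to zero pointwise because $d\to\infty$, so $G\to0$.

Thus $\|\bS^K\bx-RT^Kf\|_N\to0$ in probability. It follows that $X_N\to0$ in probability, and Proposition~\ref{pr:reduce} applies.
\end{proof}

\subsection{The Converse}

We will repeatedly use one consequence of Markov's inequality. Suppose that at least half of the nodes each have squared error at least $r$ with probability at least $\eta$. The fraction of nodes with such an error then has mean at least $\eta/2$, so
\begin{align}
\Prob(e_N^2\ge\eta r/4)\ge\eta/4.
\label{eq:fraction}
\end{align}

\begin{myprop}
\label{pr:nec}
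Let $h$ be a polynomial of degree $K\ge1$ and let $d=o(N)$. If \eqref{eq:cond} fails, there are nonnegative $w\in L^p$ and $f\in L^q$ such that $e_N$ does not tend to zero in probability for the kernel $w(z)w(z')$.
\end{myprop}

\begin{proof}
Suppose first that $d$ is bounded along a subsequence. Take $f=1$ and a constant kernel $\W=\lambda_0>0$ with $h(\lambda_0)\ne h(0)$. Along the subsequence each node is isolated with probability bounded away from zero. The error at an isolated node is $h(0)-h(\lambda_0)$, so \eqref{eq:fraction} applies.

Suppose next that $d\to\infty$ and $Q_N$ is unbounded. Note that $Q_N>1$ forces $d<N^a$, so $a>0$. Choose $N_1<N_2<\cdots$ with $Q_{N_j}\ge2^{j^2}$ and $N_j^a\ge4^j$. Choose disjoint intervals $I_j$ of length $1/N_j$, and set
\begin{align*}
w=1+\sum_j2^{-j}N_j^a1_{I_j}\in L^p,\qquad f=1+\sum_j2^{-j}N_j^b1_{I_j}\in L^q.
\end{align*}
Let $N=N_j$. With probability at least $1-e^{-1}$, some node $i$ has its label in $I_j$. Since $dN^a\le N^{2a}\le N$, each edge at $i$ has probability at least $2^{-j}dN^{a-1}$. By Chernoff's bound, the degree $m$ of $i$ is at least $2^{-j-1}dN^a$ with conditional probability tending to one.

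All terms in the walk expansion of $\|\bS^K\bx\|_N^2$ are nonnegative. Keep only the walks that alternate between $i$ and its neighbors. There are $m^K$ starting at $i$ and $m^{K+1}$ starting at a neighbor. Hence
\begin{align*}
\|\bS^K\bx\|_N^2\ge\frac{m^Kx_i^2+m^{K+1}}{Nd^{2K}}\ge2^{-(j+1)(K+2)}Q_N\to\infty
\end{align*}
on events of probability at least $1/2$. By \eqref{eq:reduce}, $e_N$ is not even bounded in probability.
\end{proof}

Propositions~\ref{pr:suff} and~\ref{pr:nec}, together with \eqref{eq:lift}, prove our main result.

\begin{theorem}
\label{th:main}
Let $2\le p,q\le\infty$, let $h$ be a polynomial of degree $K\ge1$, and let $1\le d=o(N)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\W\in\KK_p$ and every $f\in L^q$,
\begin{align*}
\|\phi(h(\bS)\bx)-h(T)f\|_2\to0\quad\text{in probability}.
\end{align*}
\item[(ii)] The same holds for every kernel $w(z)w(z')$ with $0\le w\in L^p$, and every $f\in L^q$.
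\item[(iii)] $d\to\infty$ and $\liminf dN^{-\theta}>0$, with $\theta$ given by \eqref{eq:theta}.
\end{enumerate}
Under (iii), the convergence in (i) holds for every continuous response with $|h(\lambda)|\le C(1+|\lambda|^K)$, and $d=o(N)$ may be replaced by \eqref{eq:standing}. \hfill$\square$
\end{theorem}

\begin{myremark}
If $\W\le1$ and $d=N$, then (iii) holds with $p=\infty$ and $q=2$. Since $\|\bS\|\le1$ in this case, $\bx$ may be replaced by any vectors with $\phi(\bx)\to f$ in $L^2$. This recovers \cite[Theorem 3]{ML}.
\end{myremark}

\begin{myremark}
For $p=2$ and $K\ge2$ we have $\theta=1/2$. Thus these filters converge for every kernel that defines a bounded operator on $L^2$ exactly when $d$ is at least of order $\sqrt N$. For bounded signals and general $p$, the condition $d\to\infty$ suffices exactly when $K\le p-1$.
\end{myremark}

\section{The Size of the Error}
\label{sec:size}

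\subsection{Worst-Case Rate}

Here $N$ and $d$ are fixed. Since $\W$ and $\W_N$ generate the same graph, we assume $\W\le N/d$. Call $(\W,f,h)$ \emph{admissible} if in addition $\|T\|_{p\to p}\le1$, $\|f\|_q\le1$, and $h(\lambda)=\sum_{k=0}^Kh_k\lambda^k$ with $\sum_k|h_k|\le1$. Let $n=\min\{N,(N/d)^p\}$, with $n=N$ if $p=\infty$, and put
\begin{align}
\rho=\frac{n^a}d,\qquad r_N=\frac1d+n^{2b-1}\sum_{l=1}^K\rho^l+n^{2a-1}\sum_{l=1}^{K-1}\rho^l.
\label{eq:rate}
\end{align}
If $\theta\le0$, then $r_N$ is of order $1/d$.

\begin{theorem}
\label{th:rate}
Fix $K\ge1$ and $2\le p,q\le\infty$. For each $\delta>0$ there is $C$ such that $\Prob(e_N^2>Cr_N)\le\delta$ for all $1\le d\le N$ and all admissible triples. Conversely, there are $\eta>0$ and $N_0$ such that, for all $N\ge N_0$ and $1\le d\le N$, some admissible triple has $\Prob(e_N^2\ge\eta r_N)\ge\eta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $L$ to be a large multiple of $N$, so that $\Prob(\Omega^c)\le(N/L)\int\tau\le\delta/2$. On $B$ we have $\omega\le C\min(\tau,n)^a$. For $\gamma\in\{a,b\}$ we also have $\tau^{2\gamma-1}\le\min(\tau,n)^{2\gamma-1}$. Hence $\int_B\tau^{2\gamma}\omega^l\le C(1+n^{la+2\gamma-1})$, and $G\le Cr_N$.

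For the last term of \eqref{eq:moment}, use $T_\V=1_BT1_B$ to write
\begin{align*}
1_BT^kf-T_\V^kf=\sum_{j=0}^{k-1}T_\V^{k-1-j}\,1_BT1_{B^c}T^jf.
\end{align*}
Here $|T^jf|\le C\tau^\gamma$, with $\gamma=b$ for $j=0$ and $\gamma=c$ for $j\ge1$. The latter case occurs only if $K\ge2$. Let $g=T(1_{B^c}\tau^\gamma)$. We have $\int_{B^c}\tau^r\le CN^{r-1}$ for $r\le1$, and $D\le\min(C\tau^a,N/d)$. Therefore
\begin{align*}
\|g\|_\infty\le\frac Nd\int_{B^c}\tau^\gamma\le\frac{CN^\gamma}d,\qquad
\|g\|_1=\int_{B^c}D\tau^\gamma\le Cn^aN^{\gamma-1}.
\end{align*}
So $\|g\|_2^2\le CN^{2\gamma-1}\rho\le Cr_N$. Proposition~\ref{pr:moment} now gives $\E[1_\Omega e_N^2]\le Cr_N$, and Markov's inequality gives the upper bound.

\emph{Lower bound.} It suffices to match the largest term of \eqref{eq:rate}. For the term $1/d$, take $\W=1/2$, $f=1$ and $h(\lambda)=\lambda$. Each degree is binomial, so the error $\xi$ at a node satisfies $\E\xi^2\ge1/(8d)$ and $\E\xi^4\le C/d^2$. Apply the Paley--Zygmund inequality and \eqref{eq:fraction}. If $a=0$ or $n<4$, then $r_N\le C/d$ and we are done.

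Otherwise let $I=[0,1/n]$ and $w=n^a/8$. Let $\W=w$ on $(I\times I^c)\cup(I^c\times I)$ and $\W=0$ elsewhere. Then $\W\le N/d$ and $\|\W\|_{L^p}\le1$. We use the responses $\lambda^k$ and the signals $f_1=n^b1_I$ and $f_2=1_{I^c}$.

Suppose $n=N$. With probability at least $1/4$ for large $N$, exactly one label lies in $I$ and the corresponding node has degree $m\ge3dw/4$. The graph is then a star together with isolated nodes. Put $\sigma=\sqrt m/d$. Then $\sigma^2\ge3\rho/32$ and
\begin{align*}
\|T\|_{2\to2}^2\le w^2/N\le w/(8d)\le\sigma^2/4.
\end{align*}
On this event $\|Rg\|_N=\|g\|_2$ for every $g$ that is constant on $I$ and on $I^c$. For $f_1$ and $1\le k\le K$,
\begin{align*}
\|\bS^k\bx\|_N=\sigma^kN^{b-1/2},\qquad\|T^kf_1\|_2\le(\sigma/2)^kN^{b-1/2},
\end{align*}
so $e_N^2\ge\eta N^{2b-1}\rho^k$. For $f_2$ and $2\le k\le K$,
\begin{align*}
\|\bS^k\bx\|_N=\sigma^{k-1}\frac m{d\sqrt N},\qquad\|T^kf_2\|_2\le(\sigma/2)^{k-1}\frac w{\sqrt N},
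\end{align*}
so $e_N^2\ge\eta N^{2a-1}\rho^{k-1}$. This matches all the remaining terms.

Suppose $4\le n<N$. Then $n^a=N/d<\sqrt N$, so $\rho=N/d^2<1$ and only the terms with $l=1$ matter. Each edge between $I$ and $I^c$ has probability $1/8$. With probability bounded away from zero, the number of labels in $I$ lies between $N/(2n)$ and $N/2$. Fix such labels and a node $j$ with label in $I^c$, and condition on all edges not incident to $j$. With probability tending to one, every node in $I$ has at least $N/20$ of these edges. The output at $j$ is then
\begin{align*}
\sum_{i:\,\mu_i\in I}\alpha_iA_{ij},
\end{align*}
where $\alpha_i=n^b/d$ for $f_1$ and $k=1$, and $\alpha_i\ge n^a/(20d)$ for $f_2$ and $k=2$. Its variance is at least $\eta n^{2b-1}\rho$ in the first case and $\eta n^{2a-1}\rho$ in the second. An affine function $\xi$ of independent Bernoulli$(1/8)$ variables satisfies $\E\xi^4\le C(\E\xi^2)^2$. The Paley--Zygmund inequality and \eqref{eq:fraction} finish the proof.
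\end{proof}

\subsection{An Individual Graphon}

Theorems~\ref{th:main} and~\ref{th:rate} concern whole classes. We can say more about a single kernel if it is controlled by its degree function:
\begin{align}
\W(z,z')\le C\,u(z)u(z'),\qquad u=1+D\in L^2.
\label{eq:dc}
\end{align}
This includes every kernel $w(z)w(z')\mathcal U(z,z')$ with $0\le w\in L^2$ and $\mathcal U$ between two positive constants. Chung--Lu models and degree-corrected block models with positive block probabilities are of this form. Write $\av$ for the average over the nodes, with functions evaluated at the labels, and put
\begin{align*}
Y_N=d^{1-K}\av\big(D^{K-1}(Tf)^2\big),\qquad Z_N=d^{1-K}\av\big(D^{K+1}\big).
\end{align*}

\begin{theorem}
\label{th:defect}
Assume \eqref{eq:dc} and $d\to\infty$, and let $h$ be a polynomial of degree $K\ge2$. For every bounded $f$,
\begin{align}
e_N^2=h_K^2Y_N+o_P(1+Z_N).
\label{eq:defect}
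\end{align}
Moreover, $e_N\to0$ in probability for all bounded $f$ if and only if
\begin{align}
\int\min\big(N,\ D^{K+1}/d^{K-1}\big)\to0.
\label{eq:criterion}
\end{align}
\end{theorem}

\begin{proof}
Let $\Lambda_N=d^{1-K}\av(u^{K+1})\le C(1+Z_N)$. Since $0\le Y_N\le\|f\|_\infty^2Z_N$, equation \eqref{eq:reduce} reduces \eqref{eq:defect} to the claim $X_N=Y_N+o_P(1+\Lambda_N)$. Divide the walks in $\|\bS^K\bx\|_N^2$ into self-avoiding walks, star walks (those with $i_1=i_3=\dots=i_{2K-1}$), and the rest. Whenever we condition on the labels we assume $\av(u^2)\le2\|u\|_2^2$, an event whose probability tends to one.

\emph{Self-avoiding walks.} Their sum tends to $\|T^Kf\|_2^2$ in probability. For a bounded kernel this follows from Proposition~\ref{pr:suff}, because the other walks contribute $O(1/d)$ in mean by \eqref{eq:shape}. In general, couple the graph with a subgraph drawn from $\V=\min(\W,L)$. The two self-avoiding sums differ in mean absolute value by at most $\|f\|_\infty^2(\|T^K1\|_2^2-\|T_\V^K1\|_2^2)$. As $L\to\infty$ this tends to zero and $T_\V^Kf\to T^Kf$ in $L^2$.

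\emph{The rest.} Take a shape with $s\ge1$ old steps whose tree has $\ell$ leaves in total. Then $\ell\le s+2$ by Proposition~\ref{pr:leaves}, and $\ell\le\max(2,2K-s)$. If $\ell\ge K+1$, these inequalities force $s=K-1$, the tree to be a star with $K+1$ leaves, and both ends of the walk to be leaves. There are then $K$ new steps leaving the center, and an old step must lie between any two consecutive ones. This accounts for all old steps, so the walk is a star walk. Hence the remaining shapes have $\ell\le K$.

Condition on the labels and apply Proposition~\ref{pr:tree} to the uniform measure on the nodes, with $\tau=u$ and the weight $u$ at every leaf. That $u$ is a weight follows from \eqref{eq:dc}. As in \eqref{eq:shape}, the shape contributes at most $Cd^{-s}\av(u^\ell)$ in conditional mean absolute value. For $\ell=2$ this is $O(1/d)$. For $3\le\ell\le K$ and $0<\epsilon<1$ it is at most
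\begin{align*}
C\av\big(u^2(u/d)^{\ell-2}\big)\le C\epsilon\Lambda_N+C\av\big(u^2\min(u/d,1/\epsilon)^{\ell-2}\big).
\end{align*}
The mean of the last term tends to zero by dominated convergence. So these walks contribute $o_P(1+\Lambda_N)$.

\emph{Star walks.} For $g\in\{1,f\}$ put $\xi_i^g=[\bS Rg]_i/u_i$, where $u_i=u(\mu_i)$. The star walks sum to
\begin{align}
\frac1{Nd^{K-1}}\sum_iu_i^{K+1}(\xi_i^1)^{K-1}(\xi_i^f)^2.
\label{eq:star}
\end{align}
Replacing each $\xi_i^g$ by $Tg(\mu_i)/u_i$ turns \eqref{eq:star} into $Y_N$. We bound the effect of this replacement.

Given the labels, the degree of $i$ is a sum of independent Bernoulli variables with total mean at most $Cdu_i$, and $du_i\ge1$. So $\xi_i^g$ has bounded conditional moments of every order, and conditional variance at most $C/d$. Its conditional mean is
\begin{align*}
m_i=\frac1{Nu_i}\sum_{j\ne i}\W_N(\mu_i,\mu_j)g(\mu_j).
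\end{align*}
We have $\max_i|m_i-T_Ng(\mu_i)/u_i|=o_P(1)$. Indeed, the terms with $u_j\le L$ are bounded by $CL/N$, so Hoeffding's inequality given $\mu_i$ and a union bound over $i$ apply to them. The other terms and their expectations total at most $C\av(u1_{\{u>L\}})+C\int_{u>L}u$, which is small in probability for large $L$.

Next, $|Tg-T_Ng|\le C(d/N)\int\W(\cdot,z')^2\dd z'\le Cu^2d/N$. Since $u\in L^2$, we have $\max_iu_i^2=o_P(N)$. Thus, for fixed $\epsilon>0$, $m_i-Tg(\mu_i)/u_i=o_P(1)$ uniformly over the nodes with $u_i\ge\epsilon d$. By the moment bounds and the Cauchy--Schwarz inequality, the replacement at these nodes changes \eqref{eq:star} by $o_P(\Lambda_N)$. At the other nodes it changes \eqref{eq:star} by at most $C\epsilon^{K-1}\av(u^2)$ in conditional mean absolute value. As $\epsilon$ is arbitrary, \eqref{eq:defect} follows.

\emph{The criterion.} For $f=1$ we have $Y_N=Z_N$. So convergence for all bounded $f$ is equivalent to $Z_N\to0$ in probability. With $\psi=D^{K+1}/(Nd^{K-1})$, we have $\E e^{-Z_N}=(1-\int(1-e^{-\psi}))^N$. This tends to one exactly when $N\int\min(1,\psi)\to0$, which is \eqref{eq:criterion}.
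\end{proof}

\textit{Illustrative Example}: Take the power-law kernel $\W(z,z')=(zz')^{-1/\alpha}$ with $2<\alpha<K+1$, and the signal $f=1$. Then $D(z)=\frac\alpha{\alpha-1}z^{-1/\alpha}$. Put $\beta=\alpha/(K+1)<1$ and suppose that
\begin{align*}
d\sim\kappa\,N^{\frac{K+1-\alpha}{\alpha(K-1)}},\qquad0<\kappa<\infty.
\end{align*}
Then $Z_N\sim\kappa^{1-K}(\frac\alpha{\alpha-1})^{K+1}\sum_i(N\mu_i)^{-1/\beta}$. The Laplace transform of the last sum is
\begin{align*}
\Big(1-\frac1N\int_0^N\big(1-e^{-tv^{-1/\beta}}\big)\dd v\Big)^N\longrightarrow e^{-\Gamma(1-\beta)t^\beta},
\end{align*}
which is the transform of a positive $\beta$-stable variable $\Xi_\beta$. By \eqref{eq:defect},
\begin{align*}
e_N^2\longrightarrow h_K^2\,\kappa^{1-K}\Big(\frac\alpha{\alpha-1}\Big)^{K+1}\Xi_\beta\qquad\text{in distribution}.
\end{align*}
For instance, let $\alpha=3$ and $K=3$. At average degree of order $N^{1/6}$ the graphs converge to $\W$ by Theorem~\ref{th:bccz}, yet the error of the graphon prediction has a strictly positive random limit.

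\section{Filter Design Below the Threshold}
\label{sec:design}

When \eqref{eq:cond} fails, one option is to use a bounded response, such as a proper rational function with no real poles, and to appeal to Theorem~\ref{th:bounded}. Another option keeps the polynomial coefficients that were designed for the graphon. Let $\widetilde\bS$ be the shift obtained by deleting every edge at a node of degree greater than $d\log d$. This is a local operation. Removing nodes of high degree is a standard way to regularize sparse random matrices \cite{FO,LLV}, and here it removes the threshold.

\begin{theorem}
\label{th:trim}
Let $\W\in\KK_2$, $f\in L^2$ and $d\to\infty$. Then $\E\|h(\widetilde\bS)\bx-R\,h(T)f\|_N^2\to0$ for every polynomial $h$.
\end{theorem}

\begin{proof}
Expanding the square as in \eqref{eq:expand}, it suffices to show that $\E\langle Rf,\widetilde\bS^jRg\rangle_N\to\int f\,T^jg$ for $g\in L^2$ and $j\ge1$.

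The tree of a shape that is not self-avoiding has at most $j-1$ edges. In the trimmed graph, at most $(d\log d)^{j-1}$ walks of this shape start at a given node, and the same bound holds for walks ending there. Using $2|xx'|\le x^2+x'^2$, the shape contributes at most
\begin{align*}
\frac{(\log d)^{j-1}}{2d}\big(\|Rf\|_N^2+\|Rg\|_N^2\big)
\end{align*}
in absolute value. The mean of this bound tends to zero.

The self-avoiding walks have expectation
\begin{align*}
(1-O(1/N))\int f(z_0)g(z_j)\,\pi_N(\mathbf z)\prod_{r=1}^j\W_N(z_{r-1},z_r)\,\dd\mathbf z.
\end{align*}
Here $\pi_N(\mathbf z)$ is the probability that the path survives the deletion, given its labels and its presence in the original graph. Markov's inequality gives
\begin{align*}
1-\pi_N(\mathbf z)\le\sum_{r=0}^j\frac{2+dD(z_r)}{d\log d}\to0
\end{align*}
almost everywhere. Since $\int|f|\,T^j|g|<\infty$, dominated convergence completes the proof.
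\end{proof}

\section{Conclusion}

We have extended the convergence of graph filters to graphon filters to every nonnegative kernel with a bounded integral operator. For each class $\KK_p$ we found the exact density at which it begins to hold, and the worst-case error at every density. For degree-corrected models, walks that return repeatedly to one hub give the leading term of the error and a criterion in terms of the degree function alone. Bounded responses and trimmed shifts converge whenever the average degree diverges. We have not determined a criterion for an individual kernel that violates \eqref{eq:dc}, nor treated filter orders that grow with $N$.

\end{document}
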